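# A Short Proof of the Continuous-time Fictitious Play Property for Two Classes of Nondegenerate Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berger (2007a) proved that Continuous-time Fictitious Play, with piecewise constant pure play, converges in two classes of nondegenerate bimatrix games: ordinal potential games, and quasi-supermodular games with diminishing returns. We give a short, self-contained proof that treats both classes alike, by exhibiting a function that rises at every switch. For the second class this function is the product of the two strategy indices minus two sums of thresholds. It replaces the analysis of improvement cycles by a subtraction. Separately, we reprove convergence for nondegenerate $3\times m$ and $4\times4$ quasi-supermodular games, closing a gap in the $4\times4$ case. *JEL classification:* C72, D83.

*Key words:* Fictitious Play; Potential Function; Ordinal Potential Games; Quasi-Supermodular Games.

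## 1 Introduction

Under Fictitious Play, which goes back to Brown (1951), each player best responds to the average of her opponent's past actions. These averages approach equilibrium in zero-sum games (Robinson, 1951), but not in all games (Shapley, 1964). Berger (2007a) showed that the continuous-time process (CFP) converges in a nondegenerate bimatrix game if the game has an ordinal potential, or if it is quasi-supermodular and has diminishing returns. This note simplifies his proof. We keep his hypotheses and his definition of CFP, and we use no tie-breaking rule.

Berger's proof has two parts. The first combines the Improvement Principle of Monderer and Sela (1997) with a Second Improvement Principle, each obtained by its own computation with convex combinations of beliefs, to show that CFP follows an improvement path. The second excludes cycles. For quasi-supermodular games it assumes a cycle of steps between adjacent strategies, locates three particular steps on it, and builds from them a region that the cycle cannot re-enter.

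We replace the second part by a formula. In every nondegenerate quasi-supermodular game there are thresholds $u_k$ and $v_l$, read off from the payoff matrices, such that

$$P(i,j)=ij-\sum_{k<i}u_k-\sum_{l<j}v_l$$

rises along every improvement step between adjacent strategies. Convergence then has the same cause in both classes of games. We also shorten the first part, without changing its idea, to one observation: a strategy can overtake another only by earning more at some time.

Several ingredients are borrowed. Cumulative payoffs are the bookkeeping of Robinson (1951). Krishna (1992) noticed that diminishing returns make tied best responses adjacent. We resolve simultaneous switches by letting player 1 move first, which imitates the alternating process studied in Berger (2007b). Functions of the form "product minus separable terms" are due to Huang (2002) and Dubey et al. (2006), who use them as potentials for best responses; see also Jensen (2010) and Kukushkin (2015). What we add is that such a function also rises along the steps taken by CFP under diminishing returns, although these need not lead to a best response to the opponent's current action. We have not found this use in the literature. For related later work see Berger (2008) and the survey by Biggar and Shames (2025).

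Section 2 fixes the terminology. Sections 3 to 5 contain the entire proof of the two main results. Section 6 takes up Berger's by-products on small games, which are proved in Appendices A and B and are not used elsewhere. Section 7 comments on the scope of the argument.

## 2 Notation and Definitions

### 2.1 Bimatrix Games and Improvement Paths

In an $n\times m$ bimatrix game $(A,B)$, player 1 picks a row $i\in N=\{1,\dots,n\}$ and player 2 a column $j\in M=\{1,\dots,m\}$. They receive $a_{ij}$ and $b_{ij}$. The sets of pure best responses to mixed strategies are $BR_1(\mathbf y)=\arg\max_i(A\mathbf y)_i$ and $BR_2(\mathbf x)=\arg\max_j(B^t\mathbf x)_j$. The unit vectors of $\mathbb R^n$ and $\mathbb R^m$ are $\mathbf e_i$ and $\mathbf f_j$.

**Definition 1** *An* improvement step *$(i,j)\to(i',j')$ changes the strategy of exactly one player and strictly raises her payoff. Its* length *is $|i'-i|+|j'-j|$. An* improvement path *is a sequence of pairs linked by improvement steps.*

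### 2.2 Classes of Games

**Definition 2** *The game $(A,B)$*

*(i) is* nondegenerate *if no column of $A$ and no row of $B$ contains two equal entries;*

*(ii) has the* ordinal potential *$F:N\times M\to\mathbb R$ (Monderer and Shapley, 1996) if a change of one player's strategy raises her payoff exactly when it raises $F$;*

*(iii) is* quasi-supermodular *if, whenever $i<i'$ and $j<j'$,*

$$a_{i'j}>a_{ij}\Rightarrow a_{i'j'}>a_{ij'}\qquad\text{and}\qquad b_{ij'}>b_{ij}\Rightarrow b_{i'j'}>b_{i'j};$$

*(iv) has* diminishing returns *if $a_{i+1,j}-a_{ij}$ is strictly decreasing in $i$ for each $j$, and $b_{i,j+1}-b_{ij}$ is strictly decreasing in $j$ for each $i$.*

### 2.3 Continuous-time Fictitious Play

**Definition 3** *Let $t\mapsto(i_t,j_t)\in N\times M$, $t\ge0$, have finitely many discontinuities in each bounded interval. Its* beliefs *are*

$$\mathbf x(t)=\frac1t\int_0^t\mathbf e_{i_\tau}\,d\tau,\qquad \mathbf y(t)=\frac1t\int_0^t\mathbf f_{j_\tau}\,d\tau .$$

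*It is a* CFP path *if $i_t\in BR_1(\mathbf y(t))$ and $j_t\in BR_2(\mathbf x(t))$ for almost all $t\ge1$. A game has the* Continuous-time Fictitious Play Property *(CFPP) if the beliefs of every CFP path converge to the set of Nash equilibria.*

Disregarding its values at discontinuities, a CFP path divides $[1,\infty[$ into *phases*. These are the maximal closed intervals of positive length on which one pair is played. The path *switches* where two phases meet. Beliefs are continuous, so the strategies of a phase are best responses throughout it, endpoints included.

**Definition 4** *The* trace *of a CFP path lists the pairs of its phases in order, with $(i',j)$ inserted between $(i,j)$ and $(i',j')$ whenever both players switch at once.*

If the trace is finite, the last phase is unbounded. The beliefs then converge to its pair, which by continuity is a pure Nash equilibrium. To prove the CFPP it therefore suffices to show that every trace is finite.

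## 3 An Overtaking Principle for CFP

**Lemma 5** *Along a CFP path of a nondegenerate game, let $i\in BR_1(\mathbf y(s))$ and $k\in BR_1(\mathbf y(t))$, where $1\le s<t$ and $i\ne k$. Then $a_{kj}>a_{ij}$ for the column $j$ of some phase that meets $]s,t[$. The same holds with the players interchanged.*

Proof. The cumulative advantage of $k$ over $i$,

$$g(r)=\int_0^r(a_{kj_\tau}-a_{ij_\tau})\,d\tau=r\,[(A\mathbf y(r))_k-(A\mathbf y(r))_i],$$

satisfies $g(s)\le0\le g(t)$. So the integrand cannot be negative almost everywhere on $]s,t[$, and by nondegeneracy it is never zero. □

The next lemma is all we need of the two Improvement Principles.

**Lemma 6** *In a nondegenerate game, the trace of a CFP path is an improvement path.*

Proof. Let the path switch from $(i,j)$ to $(i',j')$ at time $t$. Choose $s<t$ in the old phase and $s'>t$ in the new one. If $i\ne i'$, Lemma 5 for player 1 on $]s,t[$ gives $(i,j)\to(i',j)$. If $j\neq j'$, Lemma 5 for player 2 on $]t,s'[$ gives $(i',j)\to(i',j')$. □

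## 4 Convergence in Ordinal Potential Games

**Theorem 7** (Berger, 2007a, Theorem 15) *In a nondegenerate game with an ordinal potential, every CFP path settles on a pure Nash equilibrium after fewer than $nm$ switches. In particular, the game has the CFPP.*

Proof. By Lemma 6 the potential strictly increases along the trace, so no pair occurs twice. □

## 5 Convergence in Quasi-Supermodular Games with Diminishing Returns

**Lemma 8** *Every nondegenerate quasi-supermodular game has a function $P:N\times M\to\mathbb R$ that strictly increases along each improvement step of length 1.*

Proof. For $1\le k<n$ and $1\le l<m$ put

$$u_k=\tfrac12+\#\{j:a_{k+1,j}<a_{kj}\},\qquad v_l=\tfrac12+\#\{i:b_{i,l+1}<b_{il}\}.$$

By the hypotheses, the sets counted are initial segments of $M$ and $N$. Hence $a_{i+1,j}-a_{ij}$ has the sign of $j-u_i$, and $b_{i,j+1}-b_{ij}$ has the sign of $i-v_j$. These are exactly the increments of $P(i,j)=ij-\sum_{k<i}u_k-\sum_{l<j}v_l$:

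$$P(i+1,j)-P(i,j)=j-u_i,\qquad P(i,j+1)-P(i,j)=i-v_j .\qquad\square$$

**Theorem 9** (Berger, 2007a, Theorem 19) *In a nondegenerate quasi-supermodular game with diminishing returns, every CFP path settles on a pure Nash equilibrium after fewer than $nm$ switches. In particular, the game has the CFPP.*

Proof. By diminishing returns, $(A\mathbf y)_{k+1}-(A\mathbf y)_k$ is strictly decreasing in $k$ for every mixed strategy $\mathbf y$. So two distinct best responses to $\mathbf y$ are adjacent, and likewise for player 2. At a switch the old and the new strategy are both best responses. By Lemma 6 the trace thus consists of improvement steps of length 1. Hence $P$ strictly increases along it, and no pair occurs twice. □

## 6 Convergence in $3\times m$ and $4\times4$ Quasi-Supermodular Games

Extending work of Hahn (1999), Berger (2007a, Theorems 20 and 21) also states two results that do not assume diminishing returns.

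**Theorem 10** *A nondegenerate quasi-supermodular game in which some player has at most three strategies has the CFPP.*

**Theorem 11** *A nondegenerate quasi-supermodular game in which each player has four strategies has the CFPP.*

The proofs are in Appendices A and B.

Theorem 11 needs a new argument. The submitted version of Berger (2007a), which is the one we consulted, derives it from the claim that such a game has no improvement cycle if it has no dominated strategies. This claim fails for

$$A=\begin{bmatrix}6&2&2&0\\5&1&1&3\\3&3&3&5\\0&0&0&6\end{bmatrix},\qquad B=A^t .$$

The game is nondegenerate and quasi-supermodular. Rows 1, 2, 3, 4 are the unique best responses to $\mathbf f_1$, $\frac35\mathbf f_1+\frac25\mathbf f_4$, $\mathbf f_2$, $\mathbf f_4$, respectively, so no strategy is dominated. Yet

$$(2,3)\to(1,3)\to(1,2)\to(3,2)\to(3,1)\to(2,1)\to(2,3).$$

The gap lies in the passage to $3\times4$ subgames, which may have dominated strategies even if the full game has none. Our proof uses Lemma 5 to show that CFP cannot follow such cycles forever.

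## 7 Discussion

Both main results hold because some function on the finite set $N\times M$ rises at every switch. In Theorem 9, diminishing returns serve only to keep the steps short, and quasi-supermodularity is used only to compare adjacent strategies. Like Berger's, our results concern the paths of Definition 3. We make no claim about all solutions of the best response differential inclusion; Viossat and Zapechelnyuk (2012) discuss the difference.

## A Proof of Theorem 10

Suppose a CFP path of a nondegenerate quasi-supermodular game has an infinite trace. Discard an initial part of the trace, so that each row and column that still occurs does so infinitely often. From now on consider only these rows and columns, renumbered in order as $1,\dots,n$ and $1,\dots,m$. An improvement path within one row or column is finite, so $n,m\ge2$. Call a player's first and last strategies *outer* and the others *inner*. Write $i\prec_jk$, read "$k$ beats $i$ against $j$", if $a_{ij}<a_{kj}$.

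The following four facts also hold with the players interchanged.

**(F1)** *If a segment of the trace leads from row $i$ to row $k\ne i$, then $i\prec_jk$ for some column $j$ of the segment.*

Assign to each term an interior time of its phase, or the switching time if the term was inserted. These times increase strictly, and each term consists of best responses at its time. Now apply Lemma 5.

**(F2)** *If $i<k$, then $k\prec_1i$ and $i\prec_mk$.*

Both rows recur, so by (F1) each beats the other against some column. Quasi-supermodularity gives the claim.

**(F3)** *If $(e,j)\to(e,l)$ and $e$ is outer, then $h\prec_je$ implies $h\prec_le$.*

By (F2) for player 2, we have $l<j$ if $e=1$, and $l>j$ if $e=n$. Again quasi-supermodularity gives the claim.

**(F4)** *Once player 1 leaves a row $i$, her current row beats $i$ against the current column, up to and including the next term in an inner row (forever, if there is none).*

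This holds just after she leaves $i$. It is preserved by her own steps, which are improvements, and by steps of player 2 in outer rows, by (F3).

If $n\le3$, no row other than 2 is inner. By (F4), row 2 is then never revisited once it is left, although all rows recur. Hence $n\ge4$, and symmetrically $m\ge4$. □

## B Proof of Theorem 11

Suppose the trace is infinite. By Appendix A, all four rows and columns recur and (F1)–(F4) hold. By (F2), no step leaves $(1,1)$ or $(4,4)$, and none enters $(1,4)$ or $(4,1)$. So we may assume that these corners never occur. The only possible steps of a player while her opponent uses an outer strategy are then

$$(1,3)\to(1,2),\quad(4,2)\to(4,3),\quad(3,1)\to(2,1),\quad(2,4)\to(3,4).\tag{B.1}$$

To pass from an outer row to an outer column, the trace must visit $\{2,3\}^2$. Cut it at all visits to this set. Call a piece a *row excursion* if player 1 takes its first step, and a *column excursion* otherwise. An excursion may be a single step. Call it *diagonal* if its endpoints differ in both coordinates.

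Consider a row excursion from $(i,j)$ to $(k,l)$. It uses only inner columns. By (F4), $i\prec_lk$, and each outer row is entered at most once. If the excursion is diagonal, then by (B.1) it contains exactly one step of player 2, say $(e,j)\to(e,l)$, and

$$i\prec_ce\prec_ck\qquad\text{for }c=2,3.\tag{B.2}$$

Here the first relation is (F4). The second holds for $c=l$ because the remaining steps are player 1's, and then for $c=j$ by (F3). Column excursions behave symmetrically.

The endpoints of a non-diagonal excursion form an improvement step of length 1. By Lemma 8, some excursion is therefore diagonal. Interchanging the players and reversing both strategy orders if necessary, we may take it to be a row excursion from row 2 to row 3. By (B.2), row 3 beats row 2 against both inner columns, so every row excursion leads from row 2 to row 3.

Row excursions recur because row 1 does. So some column excursion leads from row 3 to row 2 and is diagonal. As before, all column excursions then lead from the same inner column $p$ to the other one, $q$. No excursion starts at $(3,q)$, and none ends at $(2,p)$. Eventually, therefore, row excursions from $(2,q)$ to $(3,p)$ alternate with column excursions from $(3,p)$ to $(2,q)$. By (B.1), the latter contain $(3,1)\to(2,1)$.

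*Case $q=3$.* The row excursions contain $(1,3)\to(1,2)$. By (B.2) and (F2), row 1 beats row 2 against columns 1, 2, 3. By (F1), column 4 must occur between $(1,2)$ and the next $(2,1)$. This determines the column excursions, and the same argument for player 2 determines the row excursions. The trace eventually repeats

$$(2,3),\,(4,3),\,(1,3),\,(1,2),\,(3,2),\,(3,4),\,(3,1),\,(2,1).$$

It passes from $(3,1)$ to $(4,3)$ using only columns 1 and 3. But $4\prec_13$ and $4\prec_31\prec_33$, contradicting (F1).

*Case $q=2$.* The row excursions contain $(4,2)\to(4,3)$. By (B.2) and (F2), row 3 beats row 4 against columns 1, 2, 3, and column 2 beats column 1 against rows 2, 3, 4. By (F1), column 4 occurs between $(3,1)$ and the next $(4,2)$, and row 1 occurs between $(4,2)$ and the next $(3,1)$. The trace eventually repeats

$$(2,2),\,(4,2),\,(4,3),\,(1,3),\,(3,3),\,(3,1),\,(2,1),\,(2,4).$$

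It passes from $(1,3)$ to $(2,1)$ using only columns 1 and 3. But $2\prec_11$ and $2\prec_34\prec_31$, again contradicting (F1). □
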